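\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Sch}{\mathcal{S}}
\newcommand{\Po}{\mathcal{P}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmax}{argmax}

\title{A gamma law for the limiting distance between a naive cumulative
estimator and its least concave majorant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The scaled difference between a naive cumulative estimator and its least
concave majorant converges to the gap $\zeta$ between $W(t)-t^2$ and its least
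concave majorant. We ask how the integral of $\zeta$ grows when it is counted
per linear piece of the majorant. The area over $N$ consecutive pieces turns out
to have the moment generating function of a sum of $N$ independent exponential
variables, up to a convergent factor. This holds jointly with the squared error
of the slope, which behaves as a Brownian passage time to the area. We also find
the law of $\zeta(0)$ and the constants in the central limit theorem for the
$L_p$-distance. For $p=1$, the integrated covariance equals the variance of
Chernoff's distribution divided by $18$.
\end{abstract}

\section{Introduction}

To estimate a nonincreasing function $\lambda$ by the method of Grenander
(1956), one takes a step estimator $\Lambda_n$ of its primitive, forms the least
concave majorant (LCM) $\widehat\Lambda_n$, and differentiates. Locally, both
the error of the slope and the gap $\widehat\Lambda_n-\Lambda_n$ are described
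in the limit by Brownian motion minus a parabola. For the slope this limit is
explicit. It is the distribution of Chernoff (1964), which Groeneboom (1989)
expressed in Airy functions. See Groeneboom and Wellner (2001) and Janson (2013)
for its moments.

The study of the gap goes back to Kiefer and Wolfowitz (1976). Its local limit
$\zeta$ was obtained by Wang (1994), Durot and Tocquet (2003) and Kulikov and
Lopuha\"a (2006). Asymptotic normality of the $L_p$-distance is due to Durot and
Tocquet (2003) and Kulikov and Lopuha\"a (2008). Lopuha\"a and Musta (2018)
prove both results in a general setting. In these central limit theorems the
mean and the variance are given in terms of
\begin{equation}\label{eq:constants}
\E[\zeta(0)^p]\qquad\text{and}\qquad
\Gamma_p=\int_0^\infty\cov\big(\zeta(0)^p,\zeta(s)^p\big)\,\dd s.
\end{equation}
The case $p=1$ also occurs in the monotonicity tests of Groeneboom and Jongbloed
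(2013). As far as we know, only $\E[\zeta(0)]$ has been evaluated. Groeneboom
(2011, Remark~2.7) deduces its value from a relation of Meyer and Woodroofe
(2000). In the same paper he finds the mean number of linear pieces, or
\emph{faces}, of the limiting LCM, and he estimates the variance of that number
by simulation. More is known for Brownian motion without drift, see Groeneboom
(1983), Balabdaoui and Pitman (2011) and Ouaki and Pitman (2022).

In this paper we ask what happens when the $L_1$-distance is taken over a fixed
number of faces instead of a fixed interval. The two means just mentioned give
an average area of exactly $1/4$ per face. Our main result is that this extends
to all orders. The area over $N$ faces has the cumulants of a gamma variable
with shape $N$ and scale $1/4$, up to bounded terms, and it has the same large
deviations. There is an analogy with convex hulls of random points, where the
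missed area and the number of vertices are related through the underlying
sampling (Efron, 1965; Groeneboom, 2012). Here, however, there is no underlying
point process, and the area of one face is far from exponential. We also
determine the joint law of gap and slope at a point and evaluate the
constants~\eqref{eq:constants}. The same calculation gives the asymptotic
variances of the number of faces and of the $L_2$-error of the slope.

The proofs start from the jump process of Groeneboom (1989) and the excursion
decomposition of Groeneboom (1983). In the language of Burgers turbulence,
two-point laws of this jump process were computed by Frachebourg and Martin
(2000). Its link with the differential equation for $\Ai'/\Ai$, which we use
throughout, was stressed by Menon and Srinivasan (2010).

\section{Main results}

Let $W$ be a standard two-sided Brownian motion with $W(0)=0$, let
$Z(t)=W(t)-t^2$, and let $\widehat Z$ be the LCM of $Z$ on $\R$. Define
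\[
\zeta(t)=\widehat Z(t)-Z(t),\qquad
\eta(t)=t+\tfrac12\widehat Z'(t),\qquad
V(b)=\argmax_{t\in\R}\{Z(t)+2bt\},
\]
taking the largest maximizer. Thus $2\eta$ is the error of the slope. A jump of
$V$ at $b$ corresponds to a face of $\widehat Z$ with slope $-2b$ over
$[V(b-),V(b)]$. Since $Z(b+t)-Z(b)+2bt$ is a copy of $Z$, the process
$(\zeta(t),\eta(t),V(t)-t)$ is stationary. We write
\[
\chi=\E[V(0)^2]\approx0.26355964
\]
for the variance of Chernoff's distribution (Groeneboom and Wellner, 2001).

Let $\Ai$ be the Airy function and $\Phi=-\Ai'/\Ai$. Then
\begin{equation}\label{eq:riccati}
\Phi'=\Phi^2-z,\qquad \Phi''=2\Phi\Phi'-1.
\end{equation}
For a function $f$ on the imaginary axis, put
\[
\av f=\frac1{2\pi i}\int_{-i\infty}^{i\infty}\frac{f(z)}{\Ai(z)^2}\,\dd z.
\]
With $\kappa=2^{2/3}\chi$, it is known (Janson, 2013, Theorem~1.1 and Table~1)
that
\begin{equation}\label{eq:janson}
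\av1=1,\qquad \av z=-3\kappa,\qquad
\av{z^2}=\tfrac{15}{7}\,2^{4/3}\,\E[V(0)^4].
\end{equation}
For $p\ge0$, let $I_p(z,y)=\int_y^\infty u^p\Ai(z+u)^2\,\dd u$ and
\[
j_p(z)=\frac{I_p(z,0)}{\Ai(z)^2},\qquad
M_p(z)=\frac1{\Ai(z)^2}\int_0^\infty\frac{I_p(z,y)^2}{\Ai(z+y)^2}\,\dd y.
\]
We begin with the law at a single point. For $y=0$, formula~\eqref{eq:product}
below is the classical product formula for Chernoff's density.

\begin{theo}\label{theo:point}
For $y\ge0$, define $g_y$ by
\[
\int_\R e^{iux}g_y(x)\,\dd x
=\frac{2^{1/3}\Ai(2^{-1/3}iu+2^{2/3}y)}{\Ai(2^{-1/3}iu)^2},\qquad u\in\R.
\]
Then
\begin{equation}\label{eq:product}
\p\big(\eta(0)\in\dd x,\ \zeta(0)>y\big)=\tfrac12\,g_y(x)g_y(-x)\,\dd x,
\end{equation}
and
\begin{equation}\label{eq:tail}
\p(\zeta(0)>y)=\frac1{2\pi}\int_\R\frac{\Ai(iu+2^{2/3}y)^2}{\Ai(iu)^4}\,\dd u.
\end{equation}
For $p\ge1$ we have $\E[\zeta(0)^p]=2^{-2p/3}p\,\av{j_{p-1}}$. In particular,
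$\E[\zeta(0)]=2\chi$ and $\E[\zeta(0)^2]=\frac{40}{21}\E[V(0)^4]$.
\end{theo}

The idea is to condition on $V$ and to split the excursion of $\zeta$ that
covers zero. The formulas are simplest for $\tilde Z(t)=\sqrt2\,W(t)-t^2$. Let
$\tilde\zeta,\tilde\eta,\tilde V$ be defined from $\tilde Z$ as above. By
Brownian scaling, as processes,
\begin{equation}\label{eq:scaling}
\big(\tilde\zeta(t),\tilde\eta(t),\tilde V(t)\big)\stackrel d=
\big(2^{2/3}\zeta(2^{-1/3}t),\ 2^{1/3}\eta(2^{-1/3}t),\
2^{1/3}V(2^{-1/3}t)\big).
\end{equation}
Let $\n$ be It\^o's measure of positive excursions $\xi$ of $\sqrt2\,W$,
normalized so that the length $\ell$ has density $(4\pi\ell^3)^{-1/2}$. Write
$a=\int_0^\ell\xi(s)\,\dd s$ and $\n_1(\dd\xi)=e^{-a}\n(\dd\xi)$. Under
$\ell e^{-\beta a}\n(\dd\xi)$, the length has density
\[
\nu_\beta(\ell)=(4\pi\ell)^{-1/2}\,
\E\exp\big(-\beta\sqrt2\,\ell^{3/2}\mathcal A\big),\qquad\ell>0,
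\]
where $\mathcal A$ is the area of a standard Brownian excursion. We set
$\nu_\beta(\ell)=0$ for $\ell\le0$, and
$\Phi_\beta(z)=\beta^{1/3}\Phi(\beta^{-2/3}z)$ for $\beta>0$. The first lemma
collects standard consequences of the Feynman--Kac formula.

\begin{lemma}\label{lem:exc}
Let $\operatorname{Re}z\ge0$.
\begin{enumerate}
\item[(i)] For $\beta>0$,
$\int_0^\infty e^{-z\ell}\nu_\beta(\ell)\,\dd\ell=\Phi_\beta'(z)$.
\item[(ii)] Under $\n_1(\dd\xi)\,1_{\{0<s<\ell\}}\dd s$, the triple
$(\xi(s),s,\ell-s)$ has density $\pi_y(s)\pi_y(s')$ at $(y,s,s')$, where
$\int_0^\infty e^{-zs}\pi_y(s)\,\dd s=\Ai(z+y)/\Ai(z)$.
\item[(iii)] For $F=\int_0^\ell\xi(s)^p\,\dd s$, $p\ge1$, we have
$\n_1(Fe^{-z\ell})=j_p(z)$ and $\n_1(F^2e^{-z\ell})=2M_p(z)$. Moreover,
$\n_1(\ell^kF^m)<\infty$ for all integers $k\ge1$ and $m\ge0$.
\end{enumerate}
\end{lemma}

For imaginary $z$, write $\F f(z)=\int e^{zx}f(x)\,\dd x$, and let $h$ be the
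function with $\F h=1/\Ai$. By Groeneboom (1989, Corollaries~3.3 and~3.4), $h$
is positive and
\begin{equation}\label{eq:htail}
h(x)\sim2xe^{-x^3/3},\qquad x\to\infty.
\end{equation}
Part~(i) of the next lemma is a rescaled form of Theorem~4.1 in that paper.

\begin{lemma}\label{lem:markov}
\begin{enumerate}
\item[(i)] The process $X(b)=\tilde V(b)-b$ is stationary and Markov, with
marginal density $h(x)h(-x)$. It decreases at unit speed, and it jumps from $x$
to $x+\ell$ at rate $2\nu_1(\ell)h(x+\ell)h(x)^{-1}\dd\ell$. The probability
that it descends from $x$ to $u<x$ without a jump is
$e^{-(x^3-u^3)/3}h(u)/h(x)$.
\item[(ii)] Given $X$, the excursions of $\tilde\zeta$ over the faces are
independent, and the one over a face of length $\ell$ has law
$\n_1(\,\cdot\mid\ell)$.
\end{enumerate}
\end{lemma}

We now count per face. Let $\tau_0=V(0)<\tau_1<\tau_2<\cdots$ be the successive
vertices of $\widehat Z$ from its maximum onwards, and define
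\[
S_N=\int_{\tau_0}^{\tau_N}\zeta(t)\,\dd t,\qquad
Q_N=\int_{\tau_0}^{\tau_N}\eta(t)^2\,\dd t,\qquad
\Psi_N(\theta)=\E\,e^{\theta_1S_N+\theta_2Q_N}.
\]
For comparison, let $\mathcal E$ be exponential with mean $1/4$, and let
$\mathcal T=\inf\{t\ge0:B(t)+2t=\mathcal E\}$, where $B$ is an independent
standard Brownian motion. Then
\[
\varphi(\theta)=\E\,e^{\theta_1\mathcal E+\theta_2\mathcal T}
=\frac{4}{2-\theta_1+\sqrt{4-2\theta_2}}
\]
on $\Theta=\{\theta\in\R^2:\theta_2<2,\ \theta_1<2+\sqrt{4-2\theta_2}\}$, which
is the interior of the set where $\varphi$ is finite. The next theorem is the
main result of the paper.

\begin{theo}\label{theo:gamma}
There is a positive analytic function $C$ on $\Theta$ with the following
property. Every point of $\Theta$ has a complex neighbourhood on which,
uniformly and for some $\delta<1$,
\begin{equation}\label{eq:main}
\Psi_N(\theta)=\varphi(\theta)^N\big(C(\theta)+O(\delta^N)\big).
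\end{equation}
Consequently:
\begin{enumerate}
\item[(i)] every joint cumulant of $(S_N,Q_N)$, minus $N$ times the same
cumulant of $(\mathcal E,\mathcal T)$, has a finite limit;
\item[(ii)] $S_N/N$ satisfies the large deviation principle with speed $N$ and
rate function $4x-1-\log(4x)$, $x>0$.
\end{enumerate}
\end{theo}

With $\theta_2=0$ this reads
$\E\,e^{\theta_1S_N}\sim C(\theta_1,0)(1-\theta_1/4)^{-N}$ for all $\theta_1<4$.
The exponential law is not visible in a single face. Short lengths have a
density of order $\ell^{-1/2}$ and carry an area of order $\ell^{3/2}$, so that
$\p(S_1\le x)$ is at least of order $x^{1/3}$ as $x\downarrow0$. Note also that
the theorem concerns the limit process. We make no claim about large deviations
of $\Lambda_n$ itself.

The proof has two steps. The first is to write $\Psi_N$ in terms of the $N$th
power of an integral operator. Put $\beta=1-\theta_1/2$ and
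$\gamma=1-\theta_2/2$. Then $\varphi=2/(\beta+\sqrt\gamma)$, and $\Theta$
becomes the convex set $\{\gamma>\beta_-^2\}$, where $\beta_-=\max(-\beta,0)$.
Let $R_\epsilon$ and $J_{\beta,\alpha}$ be the operators with kernels
\[
R_\epsilon(x,u)=1_{\{u<x\}}e^{-\epsilon(x^3-u^3)/3},\qquad
J_{\beta,\alpha}(u,v)=2\nu_\beta(v-u)e^{-\alpha(v^3-u^3)/3}.
\]
Let $h^\epsilon(x)=h(x)e^{(1-\epsilon)x^3/3}$ and
$[f_1,f_2]=\int f_1(-x)f_2(x)\,\dd x$.

\begin{lemma}\label{lem:transfer}
Let $0<\epsilon\le1$. Suppose that $\gamma-\epsilon>\beta_-^2$, or that
$\gamma=\epsilon$ and $\beta>0$. Then $K=R_\epsilon J_{\beta,\gamma-\epsilon}$
is a Hilbert--Schmidt operator on $L_2(\R)$ with a strictly positive kernel,
$h^\epsilon\in L_2(\R)$, and
\begin{equation}\label{eq:transfer}
\Psi_N(\theta)=[h^\epsilon,K^Nh^\epsilon].
\end{equation}
On the complex domain
$\operatorname{Re}\gamma-\epsilon>(\operatorname{Re}\beta)_-^2$, the operator
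$K$ is holomorphic in $(\beta,\gamma)$ and~\eqref{eq:transfer} remains true.
\end{lemma}

The second step is to find the leading eigenvalue. This is possible because real
powers of the Airy function provide the eigenfunctions.

\begin{lemma}\label{lem:eigen}
For $\beta,\gamma>0$, let $f$ be defined by
$\F f(z)=\Ai(\beta^{-2/3}z)^{-\beta/\sqrt\gamma}$. Then $f$ is a nonnegative
Schwartz function and
\[
R_\gamma J_{\beta,0}f=\frac{2}{\beta+\sqrt\gamma}\,f.
\]
\end{lemma}

Finally we return to fixed intervals and the constants $\Gamma_p$
in~\eqref{eq:constants}. For imaginary $z$, define
\[
\Po f(z)=\Ai(z)^2\int_{-i\infty}^z\frac{f(u)-\av f}{\Ai(u)^2}\,\dd u.
\]

\begin{theo}\label{theo:var}
For every $p\ge1$,
\begin{equation}\label{eq:Gammap}
\Gamma_p=-2^{-(4p+1)/3}\,\big\langle 2M_p'+4(\Po j_p')^2\big\rangle.
\end{equation}
For $p=1$ this reduces to
\begin{equation}\label{eq:Gamma1}
\int_0^\infty\cov(\zeta(0),\zeta(s))\,\dd s=\frac{\chi}{18}.
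\end{equation}
Furthermore, the variance of the number of jumps of $V$ in $[0,t]$, divided by
$t$, converges to
\begin{equation}\label{eq:k2}
k_2=\frac{88}{9}\chi+\frac{2^{16/3}}3\,
\big\langle(z+3\kappa)\log\Ai(z)\big\rangle,
\end{equation}
with the continuous branch of the logarithm, and
\begin{equation}\label{eq:L2}
\int_0^\infty\cov\big(V(0)^2,(V(b)-b)^2\big)\,\dd b
=\frac{k_2}{64}+\frac{5\chi}{72}.
\end{equation}
\end{theo}

The constant $k_2$ is the one for which Groeneboom (2011) obtained $1.029$ by
simulation. The left side of~\eqref{eq:L2} is the variance constant in the
central limit theorem for the $L_2$-error of Grenander-type estimators (Kulikov
and Lopuha\"a, 2005; Durot, 2007).

To state the statistical consequence, we recall the conditions of Lopuha\"a and
Musta (2018), in which $\Lambda_n$ is a cadlag step estimator of
$\Lambda(t)=\int_0^t\lambda(u)\,\dd u$.
\begin{enumerate}
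\item[(A1)] $\lambda\in C^2[0,1]$ and $\lambda'<0$ on $[0,1]$.
\item[(A2)] For some $q>6$ and $C_q$, one can couple $\Lambda_n$ with a Brownian
motion or bridge $B_n$ so that
$\p(n^{1-1/q}\|\Lambda_n-\Lambda-n^{-1/2}B_n\circ L\|_\infty>x)\le C_qx^{-q}$
for $0<x\le n$. Here $\inf L'>0$ and $L''$ is bounded.
\item[(A3)] The weight $w\ge0$ has a bounded derivative on $[0,1]$.
\end{enumerate}
Their Theorem~1 shows that
$(|\lambda'(t)|/2L'(t)^2)^{1/3}n^{2/3}(\widehat\Lambda_n-\Lambda_n)(t)$
converges in distribution to $\zeta(0)$ for $0<t<1$. Their Theorem~4 shows, for
$1\le p<\min(q,2q-7)$, that
$n^{1/6}(n^{2p/3}\int_0^1(\widehat\Lambda_n-\Lambda_n)^pw-m)$ is asymptotically
$N(0,\sigma^2)$, with
\[
m=\E[\zeta(0)^p]\int_0^1\frac{2^{p/3}(L')^{2p/3}}{|\lambda'|^{p/3}}\,w,\qquad
\sigma^2=\Gamma_p\int_0^1
\frac{2^{(2p+5)/3}(L')^{(4p+1)/3}}{|\lambda'|^{(2p+2)/3}}\,w^2.
\]
Theorems~\ref{theo:point} and~\ref{theo:var} make both limits explicit.
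Substitution for $p=1$ gives the following.

\begin{cor}
Under (A1)--(A3), with $c=2^{4/3}\chi\approx0.66413$,
\[
n^{1/6}\left(n^{2/3}\int_0^1(\widehat\Lambda_n-\Lambda_n)\,w
-c\int_0^1\frac{(L')^{2/3}}{|\lambda'|^{1/3}}\,w\right)
\xrightarrow{d}
N\left(0,\ \frac c9\int_0^1\frac{(L')^{5/3}}{|\lambda'|^{4/3}}\,w^2\right).
\]
\end{cor}

For Theorem~\ref{theo:var} we must sum the covariances between different faces.
A Darboux factorization reduces the semigroup of $X$ to one without jumps, and
this leads to the last lemma. Define
\[
T_bf(x)=h(x)\,\E\big[(f/h)(X(b))\mid X(0)=x\big].
\]
We call a smooth function on the imaginary axis \emph{tempered} if it and each
of its derivatives grow at most polynomially. The Schwartz class, on either
axis, is denoted by $\Sch$.

\begin{lemma}\label{lem:cov}
Let $\omega$ be tempered and $\F f=\omega/\Ai$. Then $(\Po\omega)/\Ai\in\Sch$
and
\[
\int_0^\infty\big([f,T_bf]-\av\omega^2\big)\,\dd b=-\av{(\Po\omega)^2},
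\]
where the integral converges absolutely.
\end{lemma}

\section{Proofs}

We use the following standard facts. The zeros $-\alpha_k$ of $\Ai$ are
negative, $\sum\alpha_k^{-2}<\infty$, and
\begin{equation}\label{eq:hadamard}
\Ai(z)=\Ai(0)e^{-\Phi(0)z}\prod_k(1+z/\alpha_k)e^{-z/\alpha_k}.
\end{equation}
In particular, $|\Ai(iu)|$ increases with $|u|$. Also
$\log|\Ai(iu)|\sim\sqrt2|u|^{3/2}/3$ and $|\Phi(iu)|\sim|u|^{1/2}$. Together
with~\eqref{eq:riccati}, this shows that polynomials in $z$, $\Phi$ and
$\log\Ai$ are tempered, and that $\Ai^{-s}\in\Sch$ for $s>0$.

For $f,f_1,f_2\in\Sch$ we have $\F(xf)=(\F f)'$, $\F(f')=-z\F f$,
$\F(f(\cdot+\ell))=e^{-z\ell}\F f$, and
\begin{equation}\label{eq:parseval}
[f_1,f_2]=\frac1{2\pi i}\int_{-i\infty}^{i\infty}\F f_1\,\F f_2\,\dd z.
\end{equation}
On the imaginary axis, let $Df=f'+2\Phi f$. Since $Df/\Ai^2=(f/\Ai^2)'$,
\begin{equation}\label{eq:parts}
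\av{Df}=0\quad\text{and}\quad\Po Df=f,\qquad\text{whenever }f/\Ai^2\in\Sch.
\end{equation}
From $D1=2\Phi$, $D\Phi=3\Phi'+2z$ and $D(z\Phi)=\Phi+3z\Phi'+2z^2$, we get
\begin{equation}\label{eq:basic}
\av\Phi=0,\qquad\av{\Phi'}=2\kappa,\qquad\av{\Phi^2}=-\kappa,\qquad
\av{z\Phi'}=-\tfrac23\av{z^2}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:exc}]
Let $Y=y+\sqrt2\,W$, stopped at its hitting time $\tau$ of zero. We use Bismut's
description of $\n$ (Revuz and Yor, 1999, Theorem~XII.4.7). Under
$\n(\dd\xi)1_{\{0<s<\ell\}}\dd s$, the height $\xi(s)$ is distributed as a
multiple of Lebesgue measure. Given $\xi(s)=y$, the paths $\xi(s-\cdot)$ and
$\xi(s+\cdot)$ are independent copies of $Y$. The multiple is one, because
$\n(\ell e^{-\ell})=\frac12=\int_0^\infty(\E e^{-\tau})^2\,\dd y$.

By the Feynman--Kac formula,
\[
\E\exp\Big(-z\tau-\beta\int_0^\tau Y\Big)
=\frac{\Ai(\beta^{-2/3}z+\beta^{1/3}y)}{\Ai(\beta^{-2/3}z)}.
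\]
With $\beta=1$ this gives~(ii) and the first formula in~(iii). Squaring and
integrating over $y$ gives~(i), since $I_0(z,0)=\Ai'(z)^2-z\Ai(z)^2$, that is,
$j_0=\Phi'$.

Next write $F^2=2\int_0^\ell\xi(s)^p\int_s^\ell\xi(t)^p\,\dd t\,\dd s$. The
Markov property of $Y$ yields
\[
\n_1(F^2e^{-z\ell})=\frac2{\Ai(z)^2}\int_0^\infty\!\!\int_0^\infty
y^p\Ai(z+y)\,\mathcal G(y,u)\,u^p\Ai(z+u)\,\dd u\,\dd y,
\]
where $\mathcal G(y,u)=\Ai(z+y)\Ai(z+u)\int_0^{y\wedge u}\Ai(z+v)^{-2}\,\dd v$
is the Green function of $-\partial_y^2+y+z$ on $(0,\infty)$ with zero boundary
value. Integrating over $v$ last gives $2M_p(z)$.

Finally, $\Phi'$ is analytic at zero, so by~(i) we have
$\n_1(\ell e^{\delta\ell})<\infty$ for some $\delta>0$. By Cauchy--Schwarz,
$\n_1(\ell^kF^m)^2\le
\n_1(\ell e^{\delta\ell})\,\n(\ell^{2k-1}F^{2m}e^{-\delta\ell})$.
The last factor is finite by scaling.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:markov}]
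(i) We use Theorem~4.1 of Groeneboom (1989) as restated in Theorems~2.1, 2.2
and~2.4 of Groeneboom (2011). The process $V$ is a Markov pure jump process, and
$V(b)-b$ has density $\frac12g_0(x)g_0(-x)$. When $V(b)-b=x$, jumps of size
$\ell$ occur at rate $2\ell\rho(\ell)g_0(x+\ell)/g_0(x)$, where
$\int_0^\infty e^{-z\ell}\ell\rho(\ell)\,\dd\ell=2^{1/3}\Phi'(2^{-1/3}z)$.
Since $g_0(x)=2^{2/3}h(2^{1/3}x)$, the stated density and rates follow
from~\eqref{eq:scaling} and Lemma~\ref{lem:exc}(i).

By~\eqref{eq:riccati}, $(1/\Ai)''=(2\Phi'+z)/\Ai$, which means that
$J_{1,0}h=h'+x^2h$. The total jump rate at $x$ is therefore $x^2+h'(x)/h(x)$.
Integrating it over $[u,x]$ gives the last assertion.

(ii) For $d>0$, define $Z_d$ on $[-d,\infty)$ by $Z_d=\tilde Z$ on $[-d,d]$ and
$Z_d(t)=\sqrt2\,W(t)-2dt+d^2$ for $t>d$. Then
$Y(s)=Z_d(s-d)-Z_d(-d)+2ds$, $s\ge0$, is $\sqrt2$ times a Brownian motion plus a
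drift with derivative $2(2d-s)_+$. By the Cameron--Martin formula, its density
with respect to the driftless law is proportional to
\[
\exp\Big(\int_0^{2d}Y\Big)
=\exp\Big(\int_0^{2d}\widehat Y\Big)\exp\Big(-\int_0^{2d}(\widehat Y-Y)\Big),
\]
where $\widehat Y$ is the LCM on $[0,\infty)$. Without drift, given
$\widehat Y$, the process $\widehat Y-Y$ consists of independent excursions with
laws $\n(\,\cdot\mid\ell)$ (Groeneboom, 1983, Theorem~2.2). The first factor
above is a function of $\widehat Y$, and the second is a product over faces.
Hence, given the slopes and endpoints of the faces of $Z_d$, the excursions over
the faces inside $[-d,d]$ are independent with laws $\n_1(\,\cdot\mid\ell)$.

Fix $b_0>0$. Since $W(t)/t\to0$, almost surely for all large $d$ and all
$|b|\le b_0$, both $\tilde Z(t)+2bt$ and $Z_d(t)+2bt$ are negative for
$|t|\ge d$. Both vanish at zero, so they have the same maximizers. Thus
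$\tilde Z$ and $Z_d$ eventually have the same faces with slope in
$[-2b_0,2b_0]$, and the same excursions over them. By dominated convergence, the
assertion holds for this finite list of faces, given their slopes and endpoints.
Now let $b_0\to\infty$.
\end{proof}

Lemma~\ref{lem:markov} and the compensation formula show that the triples (jump
time $b$, state $u=X(b-)$, excursion $\xi$) have intensity
\begin{equation}\label{eq:intensity}
2\ell\,h(-u)\,h(u+\ell)\,\dd b\,\dd u\,\n_1(\dd\xi).
\end{equation}
The corresponding face is $[b+u,b+u+\ell]$, and on it $\tilde\eta(t)=t-b$.

\begin{proof}[Proof of Theorem~\ref{theo:point}]
By stationarity, zero is almost surely not a vertex. A face covers zero when
$s=-b-u\in(0,\ell)$, and then $\tilde\eta(0)=u+s$ and $\tilde\zeta(0)=\xi(s)$.
By~\eqref{eq:intensity} and Lemma~\ref{lem:exc}(ii), the density of
$(\tilde\eta(0),\tilde\zeta(0))$ at $(x,y)$ is
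\begin{equation}\label{eq:density}
2\iint(s+s')\pi_y(s)\pi_y(s')h(s-x)h(x+s')\,\dd s\,\dd s'
=2h_y^*(x)h_y(-x)+2h_y(x)h_y^*(-x),
\end{equation}
where $h_y(x)=\int\pi_y(s)h(x+s)\,\dd s$ and
$h_y^*(x)=\int s\pi_y(s)h(x+s)\,\dd s$. Their transforms are
\[
\F h_y=\frac{\Ai(z+y)}{\Ai(z)^2},\qquad
\F h_y^*=-\frac{\Ai'(z+y)+\Phi(z)\Ai(z+y)}{\Ai(z)^2}
=-\tfrac12(\partial_y+\partial_z)\F h_y.
\]
Hence $2h_y^*=-\partial_yh_y-xh_y$. When this is inserted
in~\eqref{eq:density}, the terms with the factor $x$ cancel, and the density
becomes $-\partial_y\{h_y(x)h_y(-x)\}$. Since
$h_y\le\|h\|_\infty\Ai(y)/\Ai(0)\to0$ as $y\to\infty$, we obtain
\[
\p\big(\tilde\eta(0)\in\dd x,\ \tilde\zeta(0)>y\big)=h_y(x)h_y(-x)\,\dd x.
\]
By~\eqref{eq:scaling} this is~\eqref{eq:product}, and~\eqref{eq:parseval}
gives~\eqref{eq:tail}.

For the moments, multiply~\eqref{eq:tail} by $py^{p-1}$ and integrate. Fubini's
theorem applies because $|\Ai(z+y)/\Ai(z)|\le\Ai(y)/\Ai(0)$ for imaginary $z$,
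by Lemma~\ref{lem:exc}(ii). We have $j_0=\Phi'$ and
$j_1=\frac13\Phi-\frac23z\Phi'$. Indeed, after multiplication by $\Ai^2$, both
sides of the second identity have derivative $-\Ai^2\Phi'$ and vanish at
$+\infty$. So $\av{j_0}=2\kappa$ and $\av{j_1}=\frac49\av{z^2}$
by~\eqref{eq:basic}, and~\eqref{eq:janson} gives the two stated moments.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
If $v-u=\ell$ and $u+v=2m$, then $(v^3-u^3)/3=\ell m^2+\ell^3/12$. Hence the
squared Hilbert--Schmidt norm of $R_\epsilon$ equals
$\int_0^\infty(\pi/2\epsilon\ell)^{1/2}e^{-\epsilon\ell^3/6}\,\dd\ell<\infty$.
For $\operatorname{Re}\alpha\ge0$, the kernel of $J_{\beta,\alpha}$ is bounded
in modulus by the convolution kernel
\begin{equation}\label{eq:dominate}
2\nu_{\operatorname{Re}\beta}(\ell)\,e^{-\ell^3\operatorname{Re}\alpha/12}.
\end{equation}
For $\beta>0$ and $\alpha=0$ this is integrable by Lemma~\ref{lem:exc}(i).

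For the other cases, recall that a standard excursion is the modulus of a
three-dimensional Brownian bridge. Every absolutely continuous
$f:[0,1]\to\R^3$ with $f(0)=f(1)=0$ satisfies
$\int|f|=\int(\frac12-t)|f|'\,\dd t\le12^{-1/2}\|f'\|_2$. So $\mathcal A$ is
Lipschitz with constant $12^{-1/2}$ in the Cameron--Martin norm, and Gaussian
concentration gives $\E e^{s\mathcal A}\le\exp(s\E\mathcal A+s^2/24)$. Thus, for
real $\beta$,
\[
\nu_\beta(\ell)\le(4\pi\ell)^{-1/2}
\exp\big(\sqrt2\,\beta_-\ell^{3/2}\,\E\mathcal A+\beta_-^2\ell^3/12\big).
\]
It follows that~\eqref{eq:dominate} has an integrable bound, locally uniformly
on $\operatorname{Re}\alpha>(\operatorname{Re}\beta)_-^2$. By Young's
inequality, $J_{\beta,\alpha}$ is bounded there. It is weakly holomorphic by
dominated convergence, hence holomorphic. So $K$ is Hilbert--Schmidt in all the
stated cases. For real parameters its kernel is the integral of a positive
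function over $u<x\wedge v$, and is therefore positive. That
$h^\epsilon\in L_2$ follows from~\eqref{eq:htail} and $h\in\Sch$.

Let $\tilde S_N$ and $\tilde Q_N$ be the analogues of $S_N$ and $Q_N$ for
$\tilde Z$. By~\eqref{eq:scaling},
$\Psi_N=\E\exp\{(1-\beta)\tilde S_N+(1-\gamma)\tilde Q_N\}$. Let $v_0=X(0)$, and
let the $k$th jump of $X$ after time zero go from $u_k$ to $v_k$. By
Lemma~\ref{lem:markov}(i), these variables have joint density
\[
h(-v_0)\,h(v_N)\prod_{k=1}^NR_1(v_{k-1},u_k)\,2\nu_1(v_k-u_k).
\]
On the $k$th face, $\tilde\eta$ increases at unit speed from $u_k$ to $v_k$, so
$\tilde Q_N=\sum_k(v_k^3-u_k^3)/3$. By Lemma~\ref{lem:markov}(ii),
\[
\E\big[e^{(1-\beta)\tilde S_N}\mid X\big]
=\prod_{k=1}^N\frac{\nu_\beta(v_k-u_k)}{\nu_1(v_k-u_k)}.
\]
Therefore
\[
\Psi_N=\int h(-v_0)h(v_N)\prod_{k=1}^N
R_1(v_{k-1},u_k)\,J_{\beta,\gamma-1}(u_k,v_k),
\]
integrated over all variables. Now use
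$\sum_k(v_{k-1}^3-u_k^3)=\sum_k(v_k^3-u_k^3)+v_0^3-v_N^3$ to move a fraction
$1-\epsilon$ of the exponent in $R_1$ to the other factors. This
gives~\eqref{eq:transfer}. For real parameters all integrands are positive. For
complex ones they are dominated by the integrands at the real parts.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:eigen}]
Let $s>0$, and let $Y_k$ be independent gamma variables with shape $s$ and scale
one. By~\eqref{eq:hadamard}, for imaginary $z$,
\[
\Big(\frac{\Ai(0)}{\Ai(z)}\Big)^s
=\E\exp\Big\{z\Big(s\Phi(0)-\sum_k\frac{Y_k-s}{\alpha_k}\Big)\Big\},
\]
where the series converges in $L_2$. For $s=1$ this representation is used by
Balabdaoui and Wellner (2014). Hence $f$ is a positive multiple of a probability
density. It lies in $\Sch$ because $\F f$ does.

We have $(\F f)'=\gamma^{-1/2}\Phi_\beta\F f$, and
$\Phi_\beta^2=z+\beta\Phi_\beta'$ by~\eqref{eq:riccati}. Therefore
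\[
\F(f'+\gamma x^2f)=\big(-z+\sqrt\gamma\,\Phi_\beta'+\Phi_\beta^2\big)\F f
=(\beta+\sqrt\gamma)\,\Phi_\beta'\,\F f.
\]
By Lemma~\ref{lem:exc}(i), $\F(J_{\beta,0}f)=2\Phi_\beta'\F f$. So
$J_{\beta,0}f=2(\beta+\sqrt\gamma)^{-1}(f'+\gamma x^2f)$. It remains to note
that
\[
R_\gamma(f'+\gamma x^2f)(x)
=e^{-\gamma x^3/3}\int_{-\infty}^x\big(e^{\gamma u^3/3}f(u)\big)'\,\dd u=f(x).
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:gamma}]
We use Jentzsch's theorem (Schaefer, 1974, Theorems~V.5.2 and~V.6.6). For a
compact integral operator on $L_2$ with strictly positive kernel, the spectral
radius $r$ is a positive, algebraically simple eigenvalue. Its left and right
eigenfunctions are positive almost everywhere, and the rest of the spectrum lies
in a strictly smaller disc. Let $\Pi$ be the spectral projection at $r$. In
either real case of Lemma~\ref{lem:transfer} we obtain, for some $\delta<1$,
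\begin{equation}\label{eq:perron}
\Psi_N=r^N\big(C+O(\delta^N)\big),\qquad C=[h^\epsilon,\Pi h^\epsilon]>0.
\end{equation}
In particular, $r=\lim\Psi_N^{1/N}$ and $C$ do not depend on $\epsilon$.

Given a point of $\Theta$, choose $\epsilon\in(0,1]$ with
$\gamma-\epsilon>\beta_-^2$. By analytic perturbation of a simple isolated
eigenvalue (Kato, 1976, Section~VII.1), $r$ and $\Pi$ extend holomorphically to
a complex neighbourhood of that point, on which~\eqref{eq:perron} holds
uniformly. So $r$ and $C$ are analytic on $\Theta$.

Now suppose that $\beta>0$ and $0<\gamma<1$, and choose $\epsilon=\gamma$. The
eigenfunction in Lemma~\ref{lem:eigen} is nonnegative, so it has a positive
inner product with the left eigenfunction belonging to $r$. Hence
$r=2/(\beta+\sqrt\gamma)=\varphi$ on this open subset of $\Theta$. Since
$\Theta$ is connected, $r=\varphi$ on $\Theta$ and on the complex
neighbourhoods. This proves~\eqref{eq:main}.

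Near the origin, $\log\Psi_N-N\log\varphi$ converges uniformly to $\log C$. By
Cauchy's formula all its derivatives converge, which is~(i). For~(ii),
$N^{-1}\log\E e^{\theta_1S_N}$ tends to $-\log(1-\theta_1/4)$ when $\theta_1<4$.
By monotonicity it tends to infinity when $\theta_1\ge4$. This limit is lower
semicontinuous and essentially smooth, so the G\"artner--Ellis theorem applies.
Its Legendre transform is the stated rate function.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cov}]
Let $T_b^0f(x)=e^{-b(x-b/2)^2-b^3/12}f(x-b)$. This is a strongly continuous
semigroup on $L_2$ with $\|T_b^0\|\le e^{-b^3/12}$. It acts differentiably on
$\Sch$, where its generator is $G_0f=-f'-x^2f$. Write $J=J_{1,0}$, a bounded
operator. Decompose $T_b$ according to the number and the times of the jumps of
$X$. By Lemma~\ref{lem:markov}(i) the factors $h$ cancel, and
\[
T_b=\sum_{k\ge0}\int_{0<b_1<\dots<b_k<b}
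T^0_{b_1}JT^0_{b_2-b_1}J\cdots JT^0_{b-b_k}\,\dd b_1\cdots\dd b_k.
\]
So $T_b$ is the semigroup on $L_2$ generated by $G=G_0+J$. Also $T_bh=h$.

Define $U$ and $U^*$ on $\Sch$ by $\F Uf=(\Phi+\partial_z)\F f$ and
$\F U^*f=(\Phi-\partial_z)\F f$. Then $U^*h=0$, and $[Uf_1,f_2]=[f_1,U^*f_2]$
by~\eqref{eq:parseval}. Under $\F$, the operators $G_0$ and $G$ become
$-\partial_z^2+z$ and $-\partial_z^2+z+2\Phi'$. So~\eqref{eq:riccati} gives
\[
G_0=U^*U,\qquad G=UU^*.
\]
For $v\in\Sch$, the function $b\mapsto UT_b^0v$ therefore has derivative
$GUT_b^0v$. By uniqueness for the Cauchy problem, $T_bUv=UT_b^0v$.

Let $\psi=(\Po\omega)/\Ai$. The integrand in the definition of $\Po\omega$ has
total integral zero, so we may integrate from the nearer end of the imaginary
axis. Because $|\Ai(iu)|$ increases with $|u|$,
\[
|\psi(iu)|\le\int_{|s|\ge|u|}\frac{|\omega(is)-\av\omega|}{|\Ai(is)|}\,\dd s,
\]
which decreases rapidly. From $\psi'+\Phi\psi=(\omega-\av\omega)/\Ai$, the same
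follows for all derivatives of $\psi$. Thus $\psi=\F v$ with $v\in\Sch$, and
$f=\av\omega h+Uv$. Using $[h,h]=1$ and $U^*h=0$, we find
\[
[f,T_bf]-\av\omega^2=[Uv,UT_b^0v]=[v,G_0T_b^0v]=\frac{\dd}{\dd b}[v,T_b^0v].
\]
This also equals $[G_0v,T_b^0v]=O(e^{-b^3/12})$. Its integral over $(0,\infty)$
is $-[v,v]=-\av{(\Po\omega)^2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:var}]
Let $F=1$ or $F=\int_0^\ell\xi^p$. Let $\Sigma_F(t)$ be the sum of $F$ over the
faces of $\tilde Z$ with jump time in $(0,t]$. Put
\[
\omega_F(z)=2\n_1(\ell Fe^{-z\ell}),\qquad
f(x)=2\n_1\big(\ell F\,h(x+\ell)\big).
\]
By Lemma~\ref{lem:exc}(iii), $\omega_F$ and $\omega_{F^2}$ are tempered, and
$\F f=\omega_F/\Ai$. By~\eqref{eq:intensity}, $\Sigma_F(t)$ has mean
$t[h,f]=t\av{\omega_F}$, and the diagonal terms of its square have mean
$t\av{\omega_{F^2}}$. In state $x$ the sum grows at mean rate $f(x)/h(x)$. So,
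by the Markov property, pairs of faces with jump times $b<b'$ contribute at rate
\[
\int h(-u)\,2\n_1\big(\ell F\,T_{b'-b}f(u+\ell)\big)\,\dd u=[f,T_{b'-b}f].
\]
Lemma~\ref{lem:cov} now gives
\begin{equation}\label{eq:variance}
\lim_{t\to\infty}t^{-1}\Var\Sigma_F(t)
=\av{\omega_{F^2}}-2\av{(\Po\omega_F)^2}.
\end{equation}

We first prove~\eqref{eq:Gammap}. For $F=\int_0^\ell\xi^p$ we have
$\Sigma_F(t)=\int_{\tilde V(0)}^{\tilde V(t)}\tilde\zeta^p$. This differs from
$\int_0^t\tilde\zeta^p$ by two boundary terms. By stationarity and the
inequalities of Minkowski and H\"older, each has $L_2$-norm at most
\[
\|\tilde\zeta(0)^p\|_4\int_\R\p(|\tilde V(0)|\ge|s|)^{1/4}\,\dd s<\infty.
\]
The covariance in~\eqref{eq:constants} is integrable. To see this, replace
$\zeta(0)$ and $\zeta(s)$ by the gaps for the LCMs over $[-s/2,s/2]$ and
$[s/2,3s/2]$. The new variables are independent and no larger than the old ones.
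They equal the old ones if $|V(b)-b|\le s/4$ for $b=\pm s/4$ and $b=s\pm s/4$.
This fails with a probability that decreases faster than any power of $s$, and
H\"older's inequality gives the same decay for the covariance.
By~\eqref{eq:scaling}, the left side of~\eqref{eq:variance} therefore equals
$2\cdot2^{(4p+1)/3}\Gamma_p$. By Lemma~\ref{lem:exc}(iii), $\omega_F=-2j_p'$ and
$\omega_{F^2}=-4M_p'$. This proves~\eqref{eq:Gammap}.

For the remaining formulas, put $\bar z=z+3\kappa$ and $k=\Po z$. Then
$\av{\bar z}=0$, $Dk=\bar z$, and $k/\Ai\in\Sch$ by Lemma~\ref{lem:cov}.
Hence~\eqref{eq:parts} applies to any tempered function multiplied by $1$, $k$
or $k^2$. Applied to $\bar z$ and $\bar z^2$, it gives
$\av{\bar z\Phi}=-\frac12$ and $\av{\bar z^2\Phi}=0$. Write
$\Delta=\av{(z\Phi')^2}$. Each identity on the left below follows
from~\eqref{eq:riccati}, and yields the one on the right
by~\eqref{eq:parts} and~\eqref{eq:basic}:
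\begin{align*}
D(z\Phi')&=\Phi'+2z\Phi''+z, &\av{z\Phi''}&=\kappa/2,\\
D(z^2\Phi'')&=2z\Phi''+2z^2\Phi'''-2(z\Phi')^2,
 &\av{z^2\Phi'''}&=\Delta-\kappa/2,\\
D(\Phi k)&=\Phi'k+\bar z\Phi, &\av{\Phi'k}&=1/2,\\
D(\Phi'k^2)&=2\bar z\Phi'k-k^2, &\av{k^2}&=2\av{\bar z\Phi'k},\\
D(\bar z\Phi k)&=\Phi k+\bar z\Phi'k+\bar z^2\Phi,
 &\av{\bar z\Phi'k}&=-\av{\Phi k},\\
D(k\log\Ai)&=\bar z\log\Ai-\Phi k, &\av{\Phi k}&=\av{\bar z\log\Ai}.
\end{align*}
With $c_0=\av{\bar z\log\Ai}$, the last four lines give
\begin{equation}\label{eq:kk}
\av{k^2}-2\av{z\Phi'k}=3\kappa,\qquad\av{\Phi k}=c_0,\qquad\av{k^2}=-2c_0.
\end{equation}

Take $F=a$, the area. Differentiate the identity
$\n(\ell e^{-z\ell-\beta a})=\beta^{-1/3}\Phi'(\beta^{-2/3}z)$ once and twice at
$\beta=1$. This gives
\[
\omega_a=\tfrac23(\Phi'+2z\Phi'')=\tfrac23\big(D(z\Phi')-z\big),\qquad
\omega_{a^2}=\tfrac29\big(4\Phi'+14z\Phi''+4z^2\Phi'''\big).
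\]
Hence $\Po\omega_a=\frac23(z\Phi'-k)$, and
\[
\av{\omega_{a^2}}=\tfrac29(4\Delta+13\kappa),\qquad
2\av{(\Po\omega_a)^2}=\tfrac29(4\Delta+12\kappa).
\]
So $2^{8/3}\Gamma_1=2\kappa/9$, which is~\eqref{eq:Gamma1}.

Next take $F=1$. Then $\omega_F=\omega_{F^2}=2\Phi'=\frac23(D\Phi-2z)$, so
$\Po\omega_F=\frac23(\Phi-2k)$. By~\eqref{eq:basic} and~\eqref{eq:kk}, the
limit~\eqref{eq:variance} is
\[
4\kappa-\tfrac89(-\kappa-12c_0)=\tfrac{44}9\kappa+\tfrac{32}3c_0.
\]
By~\eqref{eq:scaling}, $k_2$ is $2^{1/3}$ times this, which is~\eqref{eq:k2}.

Finally, $\E[X(0)^2X(b)^2]=[f,T_bf]$ with $f=x^2h$. Here $\F f=\omega/\Ai$ with
$\omega=2\Phi'+z$, so that $\av\omega=\kappa=\E[X(0)^2]$ and
$\Po\omega=\frac13(2\Phi-k)$. By Lemma~\ref{lem:cov},
\[
\int_0^\infty\cov\big(X(0)^2,X(b)^2\big)\,\dd b=\tfrac49\kappa+\tfrac23c_0.
\]
Multiplying by $2^{-5/3}$ and eliminating $c_0$ by means of~\eqref{eq:k2}
gives~\eqref{eq:L2}.
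\end{proof}

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}\small
\item Balabdaoui, F., Pitman, J. (2011). The distribution of the maximal
difference between a Brownian bridge and its concave majorant.
\emph{Bernoulli} 17, 466--483.
\item Balabdaoui, F., Wellner, J.A. (2014). Chernoff's density is log-concave.
\emph{Bernoulli} 20, 231--244.
\item Chernoff, H. (1964). Estimation of the mode.
\emph{Ann. Inst. Statist. Math.} 16, 31--41.
\item Durot, C. (2007). On the $\mathbb L_p$-error of monotonicity constrained
estimators. \emph{Ann. Statist.} 35, 1080--1104.
\item Durot, C., Tocquet, A.-S. (2003). On the distance between the empirical
process and its concave majorant in a monotone regression framework.
\emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 39, 217--240.
\item Efron, B. (1965). The convex hull of a random set of points.
\emph{Biometrika} 52, 331--343.
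\item Frachebourg, L., Martin, Ph.A. (2000). Exact statistical properties of the
Burgers equation. \emph{J. Fluid Mech.} 417, 323--349.
\item Grenander, U. (1956). On the theory of mortality measurement. II.
\emph{Skand. Aktuarietidskr.} 39, 125--153.
\item Groeneboom, P. (1983). The concave majorant of Brownian motion.
\emph{Ann. Probab.} 11, 1016--1027.
\item Groeneboom, P. (1989). Brownian motion with a parabolic drift and Airy
functions. \emph{Probab. Theory Related Fields} 81, 79--109.
\item Groeneboom, P. (2011). Vertices of the least concave majorant of Brownian
motion with parabolic drift. \emph{Electron. J. Probab.} 16, paper 84.
arXiv:1011.0028.
\item Groeneboom, P. (2012). Convex hulls of uniform samples from a convex
polygon. \emph{Adv. in Appl. Probab.} 44, 330--342.
\item Groeneboom, P., Jongbloed, G. (2013). Testing monotonicity of a hazard:
asymptotic distribution theory. \emph{Bernoulli} 19. arXiv:1101.3333.
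\item Groeneboom, P., Wellner, J.A. (2001). Computing Chernoff's distribution.
\emph{J. Comput. Graph. Statist.} 10, 388--400.
\item Janson, S. (2013). Moments of the location of the maximum of Brownian
motion with parabolic drift. \emph{Electron. Commun. Probab.} 18.
arXiv:1209.3867.
\item Kato, T. (1976). \emph{Perturbation Theory for Linear Operators}, 2nd ed.
Springer.
\item Kiefer, J., Wolfowitz, J. (1976). Asymptotically minimax estimation of
concave and convex distribution functions.
\emph{Z. Wahrsch. Verw. Gebiete} 34, 73--85.
\item Kulikov, V.N., Lopuha\"a, H.P. (2005). Asymptotic normality of the
$L_k$-error of the Grenander estimator. \emph{Ann. Statist.} 33, 2228--2255.
\item Kulikov, V.N., Lopuha\"a, H.P. (2006). The limit process of the difference
between the empirical distribution function and its concave majorant.
\emph{Statist. Probab. Lett.} 76, 1781--1786.
\item Kulikov, V.N., Lopuha\"a, H.P. (2008). Distribution of global measures of
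deviation between the empirical distribution function and its concave majorant.
\emph{J. Theoret. Probab.} 21, 356--377.
\item Lopuha\"a, H.P., Musta, E. (2018). The distance between a naive cumulative
estimator and its least concave majorant. \emph{Statist. Probab. Lett.} 139.
arXiv:1706.05173.
\item Menon, G., Srinivasan, R. (2010). Kinetic theory and Lax equations for
shock clustering and Burgers turbulence. \emph{J. Stat. Phys.} 140.
arXiv:0909.4036.
\item Meyer, M., Woodroofe, M. (2000). On the degrees of freedom in
shape-restricted regression. \emph{Ann. Statist.} 28, 1083--1104.
\item Ouaki, M., Pitman, J. (2022). Markovian structure in the concave majorant
of Brownian motion. \emph{Electron. J. Probab.} 27. arXiv:2105.11042.
\item Revuz, D., Yor, M. (1999). \emph{Continuous Martingales and Brownian
Motion}, 3rd ed. Springer.
\item Schaefer, H.H. (1974). \emph{Banach Lattices and Positive Operators}.
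Springer.
\item Wang, Y. (1994). The limit distribution of the concave majorant of an
empirical distribution function. \emph{Statist. Probab. Lett.} 20, 81--84.
\end{list}

\end{document}
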